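\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ex}{\mathrm{ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hard at Only a Few Scales:\\ An Area Law for Accuracy-First Private ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accuracy-first algorithm is given a target excess risk $\alpha$ and tries to meet it with as little privacy loss as the data allow. Its natural competitor inverts a worst-case utility theorem and pays $W/\alpha$. For $n$ records, $G$-Lipschitz losses and a domain of radius $R$ in $\RR^d$, the optimal $W$ is $GR\sqrt d/n$ under Gaussian differential privacy (for convex losses) and $GRd/n$ under pure differential privacy. Provable improvements on $W/\alpha$ have so far required assumptions on the data. We show that, on average over the target, none are needed. We construct private empirical risk minimizers for which, on \emph{every} dataset, the area under the curve of excess risk against privacy level is $O(W)$. The area under the optimal worst-case curve is infinite. It follows that for a target drawn log-uniformly from a range of ratio $e^K$, an accuracy-first algorithm with constant confidence pays an expected fraction $O(1/K+1/\sqrt d)$ of the worst-case Gaussian cost, or $O(1/K+1/d)$ of the worst-case pure cost. Both bounds are optimal. We also give a noise reduction method for gradient descent on arbitrary convex Lipschitz losses. In high dimension its integrated squared excess risk is $(1+o(1))W^2$, and the constant $1$ cannot be improved even by running a separate private algorithm at each privacy level.
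\end{abstract}

\section{Introduction and Related Work}

Ligett, Neel, Roth, Waggoner and Wu~\cite{LNRWW} proposed that private empirical risk minimization (ERM) should start from an accuracy requirement and search for the strongest privacy level compatible with it. They introduced ex-post privacy to account for such a search, and implemented it with the noise reduction technique of~\cite{KHP}. Their experiments had two findings. The search was far cheaper than the ``theory curve'' obtained by inverting a utility theorem. And most of the remaining privacy loss came from testing hypotheses, rather than from generating them.

Later work has made the search more general and less wasteful. Noise reduction now covers Gaussian and other additive noise~\cite{WWRR,ARNP}, and private testing has been sharpened~\cite{CHU}. Building on~\cite{LT}, Ghazi et al.~\cite{GKKKMZ} can search over arbitrary private learners for about twice the privacy level of the run that is selected. These results compare the cost of the search with the level at which a given learner happens to succeed. They leave open how small that level is, and hence whether searching is worthwhile. The worst-case rates are optimal~\cite{BST,GLL}, and the better rates we know of need a favorable instance, for example one with a growth condition~\cite{ALD} or a small local modulus of continuity~\cite{AD}. One might expect that some datasets simply follow the theory curve, so that accuracy-first algorithms gain nothing on them.

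We show that there are no such datasets. Write $s$ for the privacy level, so that the optimal worst-case excess risk is of order $W/s$. Our main result (Theorems~\ref{thm:gauss} and~\ref{thm:tree}) is a family of $s$-private algorithms $\cM_s$ such that
\begin{equation}\label{eq:area}
\int_0^S \E\big[\text{excess risk of }\cM_s(D)\big]\,ds=O(W)\qquad\text{for every dataset }D,
\end{equation}
with a constant that does not depend on the largest level $S$. We call this the \emph{area law}. Under Gaussian privacy our constant is $2.1$, and no constant below $\sqrt{\pi/2}\approx1.25$ is possible. The integrand has a nonincreasing majorant with the same area bound, so the area law implies the optimal worst-case rate. It is strictly stronger, because $\int W\,ds/s$ diverges. The whole curve of any one dataset has no more area, up to a constant, than a single rectangle under the theory curve. Thus a dataset can be as hard as the worst case at only a constant number of scales.

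From the area law we determine, up to absolute constants, the average saving that accuracy-first algorithms can guarantee on all datasets (Theorem~\ref{thm:main}). The answer has two terms, which mirror the two findings of~\cite{LNRWW}. The cost of generating hypotheses has bounded integral over all targets. The cost of testing is smaller in the worst case, but it is unavoidable at every target, and over a long enough range it dominates. We also prove a converse (Theorem~\ref{thm:profile}): any division of the total area among scales, in shares of at least $1/d$, is forced up to a constant by some distribution over sufficiently large datasets.

Our starting point is the classical fact that the mean energy of a Gibbs distribution is the derivative of its negative log-partition function. Potentials of this kind appear in work on the exponential mechanism~\cite{MT,HK} and on perturbed linear objectives~\cite{ALST}. For finitely many hypotheses the potential is bounded, and a related bound on the accumulated error of private softmax selections appears in~\cite{CC}. On a continuous domain the potential is unbounded, and the exponential mechanism violates~\eqref{eq:area}. We therefore use a cascade of exponential mechanisms, which takes shorter steps at lower temperatures. The resulting distribution is a multiscale Gibbs distribution in the sense of Asadi and Abbe~\cite{AA}, who studied its generalization properties. Shrinking steps are also familiar from private localization~\cite{FKT,GTU}, where each step optimizes the loss itself. Our steps optimize the value of the rest of the cascade, so that the whole algorithm has one potential. We show that this potential can be bounded while the cascade remains private.

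Finally we return to noise reduction, which has been limited to mechanisms much simpler than private gradient descent (see the discussion in~\cite{GKKKMZ}). We run noisy gradient descent once, and let the accuracy test choose the step size. This combines Polyak's step size~\cite{Pol}, which makes squared optimality gaps summable without noise, with a sequential test~\cite{Wald}. Private loss evaluations were used to select step sizes in~\cite{LK}. We prove that this single run obeys a quadratic area law with the exactly optimal constant (Theorem~\ref{thm:free}). In this integrated sense, noise reduction for convex ERM is free.

\section{Privacy Background and Tools}

\subsection{Differential Privacy and Ex-Post Cost}

A dataset is a list of $n$ records, some of which may be the null record $\bot$. Two datasets are \emph{neighbors} if one arises from the other by replacing a record with $\bot$. An arbitrary replacement takes two such steps, so all our privacy guarantees hold for replacements with the parameter doubled. We treat two notions of privacy together, indexed by $p\in\{1,2\}$.

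\begin{definition}[\cite{DMNS,DRS}]
For $p=1$, an algorithm $\cM$ is \emph{$s$-private} if $\Pr[\cM(D)\in E]\le e^s\Pr[\cM(D')\in E]$ for all neighbors $D,D'$ and events $E$. For $p=2$, it is \emph{$s$-private} if it is $s$-Gaussian differentially private: for all neighbors, the pair $(\cM(D),\cM(D'))$ is a common randomized post-processing of the pair $(N(0,1),N(s,1))$.
\end{definition}

\begin{definition}[Ex-post cost]\label{def:cost}
For $p=1$, an algorithm has \emph{cost} $\cE$ if it is $\cE$-ex-post private~\cite{LNRWW}: the likelihood ratio of each outcome $o$ between neighbors is at most $e^{\cE(o)}$. For $p=2$, the algorithm runs in rounds, and there are public levels $0<\mu_1<\mu_2<\cdots\to\infty$ such that the transcript of the first $t$ rounds is $\mu_t$-private. The decision to halt and the output are functions of the transcript, and later rounds are blank. The cost is $\cE=\mu_t$ if the algorithm halts after $t$ rounds, with $\mu_0=0$.
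\end{definition}

An $s$-private algorithm has constant cost $s$. The following two facts are standard. The second is a privacy odometer~\cite{RRUV,WRRW}, and converts a Gaussian cost into an approximate ex-post guarantee. All proofs appear in the appendix.

\begin{lemma}\label{lem:cost}
Let $\cA$ have cost $\cE$.
\begin{enumerate}
\item[(a)] If $D$ and $D'$ are $m$ neighboring steps apart and $E\subseteq\{\cE\le s\}$, then
\[\Pr[\cA(D)\in E]^2\le e^{(ms)^p}\Pr[\cA(D')\in E].\]
\item[(b)] If $p=2$, then for any two neighbors, with probability at least $1-\delta$ the log-likelihood ratio of a nonempty transcript is at most $2\cE^2+2\cE\sqrt{2\ln(j(j+1)/\delta)}$, where $j=1+\lfloor\log_2(\cE/\mu_1)\rfloor$.
\end{enumerate}
\end{lemma}

\subsection{Differential Privacy Tools}

By \emph{standard noise} we mean a Laplace variable of scale $1$ if $p=1$, and $N(0,1)$ if $p=2$.

\begin{theorem}[\cite{DMNS,DRS}]\label{thm:tools}
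Adding independent standard noise, multiplied by $b/s$, to each coordinate of a statistic of $\ell_p$ sensitivity $b$ is $s$-private. Post-processing preserves privacy. An adaptive composition of steps with fixed levels $s_j$ is $(\sum_js_j^p)^{1/p}$-private. An $s$-private algorithm is $ms$-private for datasets $m$ steps apart.
\end{theorem}

We also need two facts about strongly log-concave distributions.

\begin{theorem}\label{thm:slc}
Let $U,U'$ be $\sigma^{-2}$-strongly convex functions on Euclidean $\RR^d$, and let $\pi\propto e^{-U}$ and $\pi'\propto e^{-U'}$.
\begin{enumerate}
\item[(a)] \textup{(\cite[Theorem 4.1]{GLL})} If $U-U'$ is $\kappa$-Lipschitz, then $(\pi,\pi')$ is a post-processing of the pair $(N(0,1),N(\kappa\sigma,1))$.
\item[(b)] \textup{(\cite{BL})} Every $\kappa$-Lipschitz function has variance at most $\kappa^2\sigma^2$ under $\pi$.
\end{enumerate}
\end{theorem}

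\subsection{Cascades of Exponential Mechanisms}

A cascade is specified by a public Markov chain $y_0,\dots,y_J$, with start $\theta_0$ and transition kernels $Q_j$, and by inverse temperatures $\beta_j>0$. Given an objective $F$, it computes values backwards and then samples forwards.

\begin{algorithm}[h]
\caption{$\textsc{Cascade}(F,s)$}
\begin{algorithmic}
\State Set $V_J=sF$ and $y_0=\theta_0$
\For{$j=J,\dots,1$} define $V_{j-1}(y)=-\beta_j^{-1}\ln\int e^{-\beta_jV_j(z)}\,Q_j(dz\mid y)$
\EndFor
\For{$j=1,\dots,J$} draw $y_j$ from the law proportional to $e^{-\beta_jV_j(z)}\,Q_j(dz\mid y_{j-1})$
\EndFor
\State \textbf{Output} $y_J$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:identity}
Let $F\ge0$, and suppose $\E[F(y_J)\mid y_j=z]<\infty$ under the public chain for all $j$ and $z$. Let $r(s)$ be the expectation of $F(y_J)$ in $\textsc{Cascade}(F,s)$, and let $\Phi(s)$ be the value $V_0(\theta_0)$ in that run. Then $r$ is nonincreasing and $\int_0^Sr(s)\,ds=\Phi(S)$.
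\end{lemma}

\begin{remark}
One level with a uniform base measure is the ordinary exponential mechanism. For $F(\theta)=\|\theta\|$ on a ball it has $r(s)\sim d/(\beta_1s)$, so its area is infinite. Each halving of the distance to the minimizer adds about $d\ln2/\beta_1$ to $\Phi$. In a cascade, the $j$-th halving adds only $O(d/\beta_j)$, and a short step can afford a large $\beta_j$.
\end{remark}

\section{The Area Law for Private ERM}

Fix a norm on $\RR^d$ and a compact set $C$ contained in the ball of radius $R$ about a point $\theta_0\in C$. Each record $x$ has a loss $\ell(\cdot,x)$ that is $G$-Lipschitz on $C$, and $\ell(\cdot,\bot)=0$. For $p=1$ we assume nothing else. For $p=2$ the norm is Euclidean, $C$ and the losses are convex, and $\Pi$ denotes projection onto $C$. Put
\[
L(\theta,D)=\frac1n\sum_{i=1}^n\ell(\theta,x_i),\qquad \ex_D(\theta)=L(\theta,D)-L(\theta^*,D),\qquad \Delta=\frac Gn,\qquad W=\Delta R\,d^{1/p},
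\]
where $\theta^*$ minimizes $L(\cdot,D)$ on $C$. For neighbors, $L(\cdot,D)-L(\cdot,D')$ is $\Delta$-Lipschitz, and the difference of the two minima lies between its extreme values. Hence $\ex_D(\theta)$ has sensitivity at most $2\Delta R$.

\begin{definition}
A family $(\cM_s)_{0<s\le S}$ of algorithms with outputs in $C$ \emph{has area $A$} if each $\cM_s$ is $s$-private and, for every dataset $D$, there is a nonincreasing function $r_D$ with
\[\E\,\ex_D(\cM_s(D))\le r_D(s)\qquad\text{and}\qquad\int_0^Sr_D(s)\,ds\le A.\]
\end{definition}

Such a family satisfies $r_D(s)\le A/s$. More strongly, the sum of $s\,r_D(s)$ over all powers of two $s\le S$ is at most $2A$.

\subsection{A Gaussian Cascade for Convex Losses}

For $x\ne\bot$, extend the loss to $\RR^d$ by $\tilde\ell(y,x)=\min_{\theta\in C}\{\ell(\theta,x)+G\|y-\theta\|\}$, and set $\tilde\ell(\cdot,\bot)=0$. These extensions are convex and $G$-Lipschitz. Let
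\[
F_D(y)=\frac1n\sum_{i=1}^n\tilde\ell(y,x_i)+G\,\mathrm{dist}(y,C)-L(\theta^*,D).
\]
We use the kernels $Q_j(\cdot\mid y)=N(y,\sigma_j^2I)$, with
\begin{equation}\label{eq:params}
h_j=\frac{R\,4^{-j}}{2\Delta\sqrt d},\qquad \beta_j=\frac{2^j}{3\Delta^2h_0},\qquad \sigma_j^2=\frac{h_{j-1}-h_j}{\beta_j}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $p=2$. For every $S$ there is a depth $J=O(\ln(2+nS))$ such that the family $\cM_s(D)=\Pi(\textsc{Cascade}(F_D,s))$ has area $2.1\,W$.
\end{theorem}

The privacy proof rests on the fact that the backward recursion preserves both convexity and the Lipschitz constant of the \emph{difference} between the value functions of two neighbors. Each step is then as private as a regularized exponential mechanism for the original loss.

The nested integrals are expensive, and we do not know how to run this cascade in polynomial time. The following variant loses very little. It needs only two samples from strongly log-concave densities, whose potentials can be evaluated by convex programming. We analyze it with exact samples.

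\begin{theorem}\label{thm:two}
Let $p=2$ and $nS\ge16$. There is a family of such two-sample algorithms with area $11\,W\sqrt{\ln\ln(nS)}$.
\end{theorem}

\subsection{A Tree Cascade for Pure Privacy}

Let $\rho_j=R\,16^{-j}$ and $\cN_0=\{\theta_0\}$. Extend $\cN_{j-1}$ to a maximal set $\cN_j\subseteq C$ whose pairwise distances exceed $\rho_j$. The parent of a point of $\cN_j$ is a nearest point of $\cN_{j-1}$. Let $Q_j(\cdot\mid y)$ be uniform on the children of $y$, which include $y$ itself, and let $\beta_j=45\cdot4^{j-1}/(128\Delta R)$.

\begin{theorem}\label{thm:tree}
Let $p=1$. For every $S$ there is a depth $J=O(\ln(2+nS))$ such that the family $\cM_s(D)=\textsc{Cascade}(\ex_D,s)$ has area $14\,W$.
\end{theorem}

\subsection{From Area to Ex-Post Cost}

An algorithm is \emph{$(\alpha,\gamma)$-accurate} if on every dataset $D$ it outputs $\theta\in C$ with $\ex_D(\theta)\le\alpha$ with probability at least $1-\gamma$. We obtain one from any family by a variant of the doubling method of~\cite{LNRWW}.

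\begin{algorithm}[h]
\caption{$\textsc{Search}(D,\alpha,\gamma)$}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Set $s_t=2^{t-1}(8\Delta R/\alpha)(p\ln(1/\gamma))^{1/p}$ and draw $\theta^t=\cM_{\min(s_t,S)}(D)$
\State Draw standard noise $\zeta_t$
\If{$\ex_D(\theta^t)+(2\Delta R/s_t)\zeta_t\le3\alpha/4$} \textbf{output} $(t,\theta^t)$ and \textbf{halt}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Let the family have area $A$, let $\gamma\le1/32$, and put $\alpha_0=8A/S$. For $\alpha\ge\alpha_0$, \textsc{Search} is $(\alpha,\gamma)$-accurate and has cost $\cE_\alpha=4s_t$ when it halts in round $t$. For every $D$ there is a function $s_D$ such that
\[
\E\,\cE_\alpha\le24\,s_D(\alpha)+\frac{96\,\Delta R\,(p\ln(1/\gamma))^{1/p}}{\alpha}\qquad\text{and}\qquad\int_{\alpha_0}^\infty s_D(\alpha)\,d\alpha\le8A.
\]
\end{theorem}

\subsection{Noise Reduction for Gradient Descent}

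Let $p=2$. We now release a sequence of improving hypotheses, each with a certified accuracy, from one run of noisy gradient descent. Apart from gradient steps and loss evaluations, the algorithm needs only the optimal value $L(\theta^*,D)$, as in~\cite{LNRWW}. Let $g_D(\theta)$ be the average of fixed subgradients of the $\tilde\ell(\cdot,x_i)$ at $\theta$. It has norm at most $G$ and sensitivity at most $\Delta$. For $\xi,\gamma\in(0,1/2]$ and an integer $N\ge1$, set
\begin{gather*}
\sigma=\frac{G}{\xi\sqrt d},\qquad \tau=\frac{2R\sigma}{\sqrt\xi},\qquad B=G^2+\sigma^2d,\qquad \mu_t^2=\frac{(1+\xi)\Delta^2t}{\sigma^2},\\
a_k=GR(1+\xi)^{-k},\qquad u_k=a_{k+2},\qquad c_k=\frac{\tau^2\ln(N/\gamma)}{2\xi u_k}.
\end{gather*}

\begin{algorithm}[h]
\caption{$\textsc{GradientNR}(D,\xi,\gamma,N)$}
\begin{algorithmic}
\State Set $\theta=\theta_0$ and release $\hat\theta_0=\theta_0$
\For{stages $k=0,\dots,N-1$}
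\State Set $Z_k=0$
\While{$Z_k>-c_k$} \Comment{one round}
\State Draw $\zeta\sim N(0,1)$ and $\zeta'\sim N(0,I)$
\State $Z_k\gets Z_k+\ex_D(\theta)+\tau\zeta-u_k$
\State $\theta\gets\Pi\big(\theta-(u_k/B)(g_D(\theta)+\sigma\zeta')\big)$
\EndWhile
\State Release $\hat\theta_{k+1}$, the average of the points at which $\ex_D$ was evaluated in this stage
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nr}
The first $t$ rounds of \textsc{GradientNR} are $\mu_t$-private. On every dataset, with probability at least $1-\gamma$ we have $\ex_D(\hat\theta_k)\le a_k$ for all $k$. If stage $k$ lasts $T_k$ rounds, then
\[
\E\sum_{k<N}a_k^2\,\mu_1^2T_k\le\Lambda:=(1+\xi)^8\,W^2\Big(1+\frac{8N\ln(N/\gamma)}{\xi^2d}\Big).
\]
In particular, stopping at the first $\hat\theta_k$ with $a_k\le\alpha$ is $(\alpha,\gamma)$-accurate for $\alpha\ge a_N$, and its cost satisfies $\E\int_{a_N}^\infty2\alpha\,\cE_\alpha^2\,d\alpha\le\Lambda$.
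\end{theorem}

\section{Lower Bounds and Comparison with the Theory Curve}

All our lower bounds use one convex problem, the \emph{distance loss}. The norm is Euclidean if $p=2$ and $\ell_\infty$ if $p=1$, and $C$ is its ball of radius $R$ about the origin. A record is a pair $(I,v)$ with $I\subseteq[d]$ and $v\in\RR^I$, and its loss is $G\|\theta_I-v\|$. Collections of algorithms are assumed measurable in their index. The proofs adapt the packing and mutual information arguments of~\cite{HT,BS}.

We first show that both terms of Theorem~\ref{thm:search} are necessary, and that the area can be divided freely among scales.

\begin{theorem}\label{thm:profile}
Consider the distance loss, and let $\gamma\le1/32$.
\begin{enumerate}
\item[(a)] Let finitely many targets $\alpha_k\ge\Delta R$ and weights $w_k\ge1/d$ satisfy $\sum_kw_k\le1$ and $17\sum_k\alpha_k/w_k\le GR$. There is one distribution over datasets under which, for every $k$, every $(\alpha_k,\gamma)$-accurate algorithm has expected cost at least $w_kW/(68\alpha_k)$.
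\item[(b)] If $\Delta R\le\alpha<GR$, every $(\alpha,\gamma)$-accurate algorithm has expected cost at least $\frac{\Delta R}{4\alpha}\big(\ln\frac1{16\gamma}\big)^{1/p}$ on the all-null dataset.
\end{enumerate}
\end{theorem}

With a single target and $w_1=1$, part (a) shows that any utility theorem for all Lipschitz convex losses prescribes a level of at least $W/(68\alpha)$. So $W/\alpha$ is, up to a constant, the best possible theory curve. The next theorem says how much accuracy-first algorithms improve on it.

\begin{theorem}\label{thm:main}
Let $\gamma\le1/32$ and $\Delta R\le\alpha_-<\alpha_+\le GR/17$, with $K=\ln(\alpha_+/\alpha_-)\ge1$. For a collection of $(\alpha,\gamma)$-accurate algorithms with costs $\cE_\alpha$, define
\[
\mathrm{ratio}(D)=\E\left[\frac{\cE_\alpha}{W/\alpha}\right],\qquad\text{where $\ln\alpha$ is uniform on }[\ln\alpha_-,\ln\alpha_+].
\]
For every loss and every dataset $D$, \textsc{Search} with the cascade satisfies
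\[
\mathrm{ratio}(D)=O\left(\frac1K+\Big(\frac{\ln(1/\gamma)}d\Big)^{1/p}\right).
\]
For the distance loss, every collection has a dataset on which the ratio is at least an absolute constant times the same expression.
\end{theorem}

We finish with the leading constants. Let $\hat\theta(s)$ be the latest hypothesis that \textsc{GradientNR} has released after $\lfloor s^2/\mu_1^2\rfloor$ rounds. The whole path $(\hat\theta(s'))_{s'\le s}$ is $s$-private.

\begin{theorem}\label{thm:free}
Let $p=2$, and let $d\to\infty$ with $nS/\sqrt d\to\infty$ and $\ln(nS)=o(\sqrt d)$.
\begin{enumerate}
\item[(a)] For suitable $\xi,\gamma,N$ we have $\Lambda=(1+o(1))W^2$ and, uniformly over losses and datasets,
\[\int_0^S\E\big[\ex_D(\hat\theta(s))^2\big]\,2s\,ds\le(1+o(1))\,W^2.\]
\item[(b)] For each $s\le S$, let $\cM_s$ be any $s$-private algorithm for the distance loss, with no joint privacy requirement. Put $r_D(s)=\E\,\ex_D(\cM_s(D))$. Then
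\[
\sup_D\int_0^Sr_D(s)^2\,2s\,ds\ge(1-o(1))\,W^2,\qquad \sup_D\int_0^Sr_D(s)\,ds\ge\big(\sqrt{\pi/2}-o(1)\big)W.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The saving in Theorem~\ref{thm:main} is an average over targets, as it must be, since each single target has a hard dataset. Also $K\le\ln n$, and the constants of \textsc{Search} are large. \textsc{GradientNR} has a weaker dependence on $K$ but a sharp constant: for $\alpha_-\ge a_N$, the mean square of $\cE_\alpha/(W/\alpha)$ is at most $\Lambda/(2KW^2)$. We leave open the best constant in Theorem~\ref{thm:gauss}, whether area $O(W)$ is possible in polynomial time, and whether $R\sqrt d$ can be replaced in the area law by the Gaussian width of $C$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
\bibitem{ARNP} J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.
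\bibitem{AA} A. R. Asadi, E. Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614, 2020.
\bibitem{AD} H. Asi, J. Duchi. Near instance-optimality in differential privacy. Preprint, 2020.
\bibitem{ALD} H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
\bibitem{BL} H. J. Brascamp, E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Functional Analysis} 22, 1976.
\bibitem{BS} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
\bibitem{CC} T. Cesari, R. Colomboni. Optimal gap-dependent regret for private stochastic decision-theoretic online learning. arXiv:2605.29148, 2026.
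\bibitem{CHU} A. Chaturvedi, M. Henzinger, J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
\bibitem{DRS} J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. \emph{J. Royal Statistical Society B} 84, 2022.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{FKT} V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
\bibitem{GTU} A. Ganesh, A. Thakurta, J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.
\bibitem{GKKKMZ} B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
\bibitem{GLL} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022; arXiv:2203.00263.
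\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem{HK} Z. Huang, S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS 2012.
\bibitem{KHP} F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. \emph{J. Privacy and Confidentiality} 7, 2017.
\bibitem{LK} J. Lee, D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD 2018.
\bibitem{LNRWW} K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. NeurIPS 2017; arXiv:1705.10829.
\bibitem{LT} J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{Pol} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.} 9, 1969.
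\bibitem{RRUV} R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. NeurIPS 2016.
\bibitem{Wald} A. Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.} 16, 1945.
\bibitem{WRRW} J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. ICML 2023.
\bibitem{WWRR} J. Whitehouse, Z. S. Wu, A. Ramdas, R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. NeurIPS 2022.
\end{thebibliography}

\appendix
\section{Missing Details and Proofs}

\subsection{Ex-Post Cost and Cascades}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $P$ and $P'$ for the laws under $D$ and $D'$.

(a) For $p=1$, multiplying $m$ likelihood ratios gives $P(E)^2\le P(E)\le e^{ms}P'(E)$. For $p=2$, the event $E$ is determined by the rounds with $\mu_t\le s$. The two laws of these rounds are a post-processing of $(N(0,1),N(ms,1))$, so their likelihood ratio has second moment at most $e^{(ms)^2}$ under $P'$. Apply Cauchy--Schwarz.

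(b) Let $Y_t$ be the log-likelihood ratio of the first $t$ rounds. Under $P$, $e^{-Y_t}$ is a martingale, so $e^{\lambda Y_t}$ is a submartingale for $\lambda>0$. By comparison with the Gaussian pair, its mean is at most $e^{\lambda(\lambda+1)\mu_t^2/2}$. Put $\nu=2^j\mu_1$. Doob's inequality with $\lambda=x/\nu^2$ gives
\[
P\Big[\max_{t:\,\mu_t<\nu}Y_t\ge\nu^2/2+x\Big]\le e^{-x^2/(2\nu^2)}.
\]
Choose $x$ to make the right side $\delta/(j(j+1))$ and take a union bound over $j\ge1$. For the $j$ in the statement, $\cE<\nu\le2\cE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $\bar F_j(z)$ and $r_j(s,z)$ be the expectations of $F(y_J)$ given $y_j=z$, under the public chain and under the cascade respectively. We prove by downward induction that $s\mapsto V_j(z)$ is concave, lies in $[0,s\bar F_j(z)]$, and has derivative $r_j(s,z)$ for $s>0$.

This is clear for $j=J$. The map $V_j\mapsto V_{j-1}(y)$ is monotone, and it is concave by H\"older's inequality. So it preserves concavity in $s$ and nonnegativity. Jensen's inequality gives $V_{j-1}\le s\bar F_{j-1}$. By concavity, $0\le r_j(s,z)\le V_j(z)/s\le\bar F_j(z)$, which is integrable under $Q_j(\cdot\mid y)$. We may therefore differentiate under the integral:
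\[
\partial_sV_{j-1}(y)=\frac{\int r_j(s,z)\,e^{-\beta_jV_j(z)}\,Q_j(dz\mid y)}{\int e^{-\beta_jV_j(z)}\,Q_j(dz\mid y)}=r_{j-1}(s,y).
\]
Thus $\Phi$ is concave, $\Phi(0+)=0$ and $\Phi'=r$.
\end{proof}

\subsection{The Gaussian Cascade}

The function $F_D$ is convex and $2G$-Lipschitz, and $F_D(\theta^*)=0$. For neighbors, $F_D-F_{D'}$ is $\Delta$-Lipschitz. Since the extended losses are $G$-Lipschitz, $F_D(y)\ge\ex_D(\Pi y)\ge0$.

\begin{lemma}\label{lem:step}
For convex $V:\RR^d\to[0,\infty)$, let $TV(y)=-\beta^{-1}\ln\E\,e^{-\beta V(y+\sigma\zeta)}$, where $\zeta\sim N(0,I)$.
\begin{enumerate}
\item[(a)] $TV$ is convex and nonnegative.
\item[(b)] If $V'$ is another such function and $V'-V$ is $\kappa$-Lipschitz, then $TV'-TV$ is $\kappa$-Lipschitz.
\item[(c)] If $V(z)\le c+\|z-\theta^*\|^2/(2h)$ for all $z$, then
\[TV(y)\le c+\frac{\|y-\theta^*\|^2}{2(h+\beta\sigma^2)}+\frac d{2\beta}\ln\frac{h+\beta\sigma^2}h.\]
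\end{enumerate}
\end{lemma}

\begin{proof}
(a) A convolution of log-concave functions is log-concave (Pr\'ekopa's theorem; see~\cite{BL}).

(b) Fix $y$ and put $f=V'-V$. For $\lambda\in[0,1]$, let
\[\pi_\lambda(dz)\propto\exp\big(-\beta(V+\lambda f)(z)-\|z-y\|^2/(2\sigma^2)\big)\,dz.\]
Differentiating the Gaussian kernel gives $\nabla TV(y)=(y-\E_{\pi_0}z)/(\beta\sigma^2)$, and the same formula holds for $V'$ with $\pi_1$. Each $V+\lambda f$ is convex, so Theorem~\ref{thm:slc}(b) applies to $\pi_\lambda$. For a unit vector $u$, Cauchy--Schwarz gives
\[
\Big|\frac d{d\lambda}\E_{\pi_\lambda}\langle u,z\rangle\Big|=\beta\,\big|\mathrm{Cov}_{\pi_\lambda}(\langle u,z\rangle,f(z))\big|\le\beta\cdot\sigma\cdot\kappa\sigma.
\]
Integrating over $\lambda$ shows that $\|\nabla TV'(y)-\nabla TV(y)\|\le\kappa$.

(c) The operator $T$ is monotone. For the quadratic itself, the Gaussian integral gives the stated expression with equality.
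\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $V_j$ and $V_j'$ be the value functions of two neighbors. By Lemma~\ref{lem:step}(a,b) and induction, they are convex and their difference is $s\Delta$-Lipschitz. Given $y_{j-1}$, the potential of $y_j$ is $\sigma_j^{-2}$-strongly convex. So step $j$ is $(s\Delta\beta_j\sigma_j)$-private by Theorem~\ref{thm:slc}(a). From~\eqref{eq:params},
\[\Delta^2\beta_j^2\sigma_j^2=3\Delta^2\beta_jh_j=2^{-j}.\]
By composition, the cascade is $s$-private.

Take $r_D(s)=\E F_D(y_J)$. By Lemma~\ref{lem:identity}, it remains to bound $\Phi(S)$. At $s=S$,
\[
V_J(z)\le2GS\|z-\theta^*\|\le2G^2S^2h_J+\frac{\|z-\theta^*\|^2}{2h_J}.
\]
Apply Lemma~\ref{lem:step}(c) $J$ times, using $h_j+\beta_j\sigma_j^2=h_{j-1}=4h_j$ and $\sum_j1/\beta_j\le3\Delta^2h_0$. This gives
\[
\Phi(S)\le2G^2S^2h_J+\frac{R^2}{2h_0}+3d\Delta^2h_0\ln2=\Big(\frac{n^2S^2}{4^Jd}+1+\frac32\ln2\Big)W.
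\]
Since $1+\frac32\ln2<2.04$, it suffices to take $4^J\ge17n^2S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $q=\ln(nS)>e$. Set $h=R/(\Delta\sqrt{d\ln q})$, $\beta=1/(\Delta^2h)$ and $\sigma^2=h(1-q^{-2})/\beta$. Define the Moreau envelope
\[
V(y)=\min_z\Big\{sF_D(z)+\frac{q^2\|z-y\|^2}{2h}\Big\},
\]
with minimizer $z(y)$. The algorithm draws $y_1$ from $N(\theta_0,\sigma^2I)$ reweighted by $e^{-\beta V}$. It then draws $y_2$ with density proportional to $e^{-q\beta U}$, where $U(z)=sF_D(z)+q\|z-y_1\|^2/(2h)$. It outputs $\Pi y_2$.

\emph{Privacy.} The envelope is convex and $\nabla V(y)=q^2(y-z(y))/h$. By strong convexity, $z(y)$ moves by at most $s\Delta h/q^2$ between neighbors. Hence $V$ changes by an $s\Delta$-Lipschitz function. By Theorem~\ref{thm:slc}(a), the first draw has level $\beta s\Delta\sigma\le s$, and the second has level $q\beta s\Delta\sqrt{h/(q^2\beta)}=s$. Together they are $\sqrt2s$-private.

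\emph{First draw.} Let $\Phi(s)=TV(\theta_0)$. The envelope is concave in $s$ and lies in $[0,sF_D]$. Its minimizer is unique, so $\partial_sV(y)=F_D(z(y))$. The induction step of Lemma~\ref{lem:identity} now shows that $\Phi$ is concave, $\Phi(0+)=0$ and $\Phi'(s)=\E F_D(z(y_1))$. Taking $z=\theta^*$ in the envelope and applying Lemma~\ref{lem:step}(c),
\[
\Phi(s)\le\frac{R^2}{2h}+\frac{d\ln q}\beta=\frac32W\sqrt{\ln q}=:A.
\]
Moreover $\E V(y_1)\le\Phi(s)\le A$, because $\beta(\Phi(s)-\E V(y_1))$ is the relative entropy of the law of $y_1$ from $N(\theta_0,\sigma^2I)$.

\emph{Second draw.} Condition on $y_1$. Convexity and integration by parts give
\[\E U(y_2)-U(z(y_1))\le\E\langle\nabla U(y_2),y_2-z(y_1)\rangle=\frac d{q\beta}\le\frac Aq.\]
Also $U(z(y_1))\le sF_D(z(y_1))+V(y_1)/q$. Averaging over $y_1$, we get $\E F_D(y_2)\le\Phi'(s)+2A/(qs)$.

Excess risk never exceeds $2GR$. So the expected excess risk is at most the nonincreasing function $\Phi'(s)+\min\{2GR,\,2A/(qs)\}$. Since $A\ge\Delta R$, its integral over $(0,S]$ is at most
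\[A+\frac{2A}q\big(1+\ln(nSq)\big)\le5A.\]
Running the algorithm with $s/\sqrt2$ in place of $s$ gives area $5\sqrt2A\le11W\sqrt{\ln q}$.
\end{proof}

\subsection{The Tree Cascade}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Every point of $C$ is within $\rho_j$ of $\cN_j$. So the children of $y\in\cN_{j-1}$ are within $\rho_{j-1}$ of $y$. They are $\rho_j$-separated, and comparing volumes shows that there are at most $33^d$ of them. The leaves below $y$ are within $\frac{16}{15}\rho_{j-1}$ of $y$.

For two neighbors, the values of $V_J-V_J'$ on these leaves lie in an interval of length $\frac{32}{15}s\Delta\rho_{j-1}$. The recursion is monotone and commutes with adding constants. So the same interval contains $(V_{j-1}-V_{j-1}')(y)$, and it contains $(V_j-V_j')(z)$ for each child $z$. The probability of moving to $z$ is $e^{-\beta_j(V_j(z)-V_{j-1}(y))}Q_j(z\mid y)$. Hence step $j$ has privacy level
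\[\tfrac{32}{15}\,s\Delta\rho_{j-1}\beta_j=\tfrac34\,4^{-(j-1)}s,\]
and these levels sum to at most $s$.

For the area, set $s=S$ and follow the path $z_0,\dots,z_J$ from the root to a leaf within $\rho_J$ of $\theta^*$. Keeping one term of each sum gives $V_{j-1}(z_{j-1})\le V_j(z_j)+d\ln(33)/\beta_j$. Therefore
\[
\Phi(S)\le SG\rho_J+\frac43\cdot\frac{128}{45}\ln(33)\,W\le\big(nS\,16^{-J}+13.3\big)W.
\]
Take $16^J\ge2nS$ and apply Lemma~\ref{lem:identity}.
\end{proof}

\subsection{The Search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Given the past, round $t$ is $2s_t$-private, and $\sum_{i\le t}2s_i\le4s_t$. For $p=1$ we multiply the likelihood ratios of the rounds that are run. For $p=2$ we use composition. In both cases this proves the claimed cost.

Standard noise exceeds $x\ge0$ with probability at most $\frac12e^{-x^p/p}$. So the noise of test $t$ exceeds $\alpha/4$ in a given direction with probability at most $\frac12\gamma^{2^{t-1}}$. These probabilities sum to at most $\gamma$, which bounds the chance of accepting a hypothesis with excess risk above $\alpha$.

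Let $s_D(\alpha)$ be the length of the interval $\{s\in(0,S]:r_D(s)>\alpha/8\}$. By Fubini's theorem, $\int_0^\infty s_D(\alpha)\,d\alpha=8\int_0^Sr_D\le8A$. Let $t^*$ be the first round with $s_{t^*}>s_D(\alpha)$, so that $s_{t^*}\le s_1+2s_D(\alpha)$. Since $r_D(S)\le A/S\le\alpha/8$, the hypothesis of every round $t\ge t^*$ has expected excess risk at most $\alpha/8$. By Markov's inequality, its excess risk is above $\alpha/2$ with probability at most $1/4$. So each such round continues with probability at most $1/4+\gamma/2<1/3$. The search therefore halts almost surely, and
\[
\E\,\cE_\alpha\le4s_{t^*}\sum_{i\ge0}(2/3)^i\le12s_1+24s_D(\alpha).\qedhere
\]
\end{proof}

\subsection{Noise Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:nr}]
\emph{Privacy.} A round sees the data only through $g_D(\theta)+\sigma\zeta'$ and $\ex_D(\theta)+\tau\zeta$, at a point $\theta$ determined by earlier rounds. Its squared privacy level is $\Delta^2/\sigma^2+(2\Delta R)^2/\tau^2=\mu_1^2$. Now use composition.

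\emph{Accuracy.} We have $\ex_D(\theta_0)\le GR=a_0$. Suppose stage $k$ ends after $T$ rounds with $\ex_D(\hat\theta_{k+1})>a_{k+1}=(1+\xi)u_k$. By convexity, the excess risks evaluated in this stage sum to more than $(1+\xi)u_kT$. Since $Z_k\le-c_k$, the scalar noises of the stage satisfy
\[Y_T:=-\tau(\zeta_1+\dots+\zeta_T)-\xi u_kT\ge c_k.\]
For $\lambda=2\xi u_k/\tau^2$, the process $e^{\lambda Y_T}$ is a martingale of mean one. By Ville's inequality, it ever reaches $e^{\lambda c_k}=N/\gamma$ with probability at most $\gamma/N$. Take a union bound over the stages.

\emph{Duration.} We have $\langle g_D(\theta),\theta-\theta^*\rangle\ge\ex_D(\theta)$ and $\E\|g_D(\theta)+\sigma\zeta'\|^2\le B$. Projection does not increase the distance to $\theta^*$. So, given the past, a round of stage $k$ reduces the expectation of $\|\theta-\theta^*\|^2$ by at least
\[
\frac{2u_k\,\ex_D(\theta)-u_k^2}B=\frac{u_k^2+2u_k(\ex_D(\theta)-u_k)}B.
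\]
Here $\ex_D(\theta)-u_k$ is the conditional mean of the increment of $Z_k$. Truncate the run after $H$ rounds, and for now let $T_k$ and $Z_k$ refer to the truncated run, with value zero for a stage that has not begun. Summing over rounds,
\begin{equation}\label{eq:polyak}
\sum_ku_k^2\,\E T_k+2\sum_ku_k\,\E Z_k\le BR^2.
\end{equation}

The counter $Z_k$ stays above $-c_k$ until the round that ends the stage, so we only need to bound its overshoot. Given the past, the decrease $X$ of the counter in one round is Gaussian, with variance $\tau^2$ and mean at most $u_k$. A standard normal $\zeta$ satisfies $\E[\zeta-z\mid\zeta\ge z]\le1+\max(-z,0)$. Hence $\E[X-c\mid X\ge c]\le\tau+u_k$ for every remaining gap $c>0$. A stage ends at most once, so $\E Z_k\ge-(c_k+u_k+\tau)$.

Substitute this into~\eqref{eq:polyak} and let $H\to\infty$. Using $2u_k\tau\le u_k^2+\tau^2$, $\sum_ku_k^2\le G^2R^2/(2\xi)$ and $\ln(N/\gamma)\ge\xi$, we obtain
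\[
\sum_ku_k^2\,\E T_k\le BR^2+\frac{3G^2R^2}{2\xi}+\frac{2N\tau^2\ln(N/\gamma)}\xi.
\]
The parameters satisfy
\[B\mu_1^2\le(1+\xi)^2\Delta^2d,\qquad G^2\mu_1^2=(1+\xi)\xi^2\Delta^2d,\qquad \tau^2\mu_1^2=4(1+\xi)\Delta^2R^2/\xi.\]
Therefore $\mu_1^2\sum_ku_k^2\,\E T_k\le(1+\xi)^4\Delta^2R^2\big(d+8N\ln(N/\gamma)/\xi^2\big)$. Since $a_k^2=(1+\xi)^4u_k^2$, the bound $\Lambda$ follows.

Finally, $\cE_\alpha^2=\mu_1^2\sum_{k:\,a_k>\alpha}T_k$. Integrating against $2\alpha\,d\alpha$ gives the last claim.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
(a) Choose disjoint blocks $I_k\subseteq[d]$ of sizes $d_k=\lfloor w_kd\rfloor\ge w_kd/2$, and put $R_k=Rw_k^{1-1/p}$. Draw $X_k$ independently and uniformly from the ball of radius $R_k$ in $\RR^{I_k}$. The dataset $D$ contains
\[m_k=\Big\lceil\frac{16\alpha_k}{\Delta R_k}\Big\rceil\le\frac{17\alpha_k}{\Delta R_k}\]
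copies of $(I_k,X_k)$ for each $k$, and is otherwise null. These records fit, because $R_k\ge Rw_k$ gives $\sum_km_k\le n$. The vector with blocks $X_k$ and zeros elsewhere lies in $C$ and has loss zero. Hence $\ex_D(\theta)\le\alpha_k$ implies $\|\theta_{I_k}-X_k\|\le R_k/16$.

Fix $k$. Let $s=d_k^{1/p}/m_k$, which is at least $w_kW/(34\alpha_k)$. Let $E$ be the event that $\cE\le s$ and $\|\theta_{I_k}-X_k\|\le R_k/16$. Let $D'$ be $D$ with the records of block $k$ made null. Then $D'$ is independent of $X_k$, so by comparing volumes, the average probability of $E$ under $D'$ is at most $16^{-d_k}$. By Lemma~\ref{lem:cost}(a) and Jensen's inequality, its average probability under $D$ is at most $(e/16)^{d_k/2}<0.42$. An accurate algorithm therefore has $\cE>s$ with probability at least $1-\gamma-0.42>1/2$.

(b) Let $m=\lfloor\alpha/(\Delta R)\rfloor+1$, so that $m\le\min\{n,\,2\alpha/(\Delta R)\}$. Fix $v$ with $\|v\|=R$, and let $D_\pm$ contain $m$ copies of $([d],\pm v)$ and be otherwise null. Every $\theta$ is at distance at least $R$ from $v$ or from $-v$. So it has excess risk at least $m\Delta R>\alpha$ on $D_+$ or on $D_-$.

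Define $s$ by $(ms)^p=\ln(1/(16\gamma))$. Let $E_\pm$ be the event that $\cE\le s$ and the output has excess risk above $\alpha$ on $D_\pm$. It has probability at most $\gamma$ under $D_\pm$. By Lemma~\ref{lem:cost}(a), it has probability at most $1/4$ under the all-null dataset. Since $\{\cE\le s\}=E_+\cup E_-$, the expected cost there is at least $s/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The density of $\alpha$ is $1/(K\alpha)$, so
\[\mathrm{ratio}(D)=\frac1{KW}\int_{\alpha_-}^{\alpha_+}\E\,\cE_\alpha\,d\alpha.\]
The upper bound follows from Theorem~\ref{thm:search}, with the family of Theorem~\ref{thm:gauss} or~\ref{thm:tree} and $S=8A/\alpha_-$.

For the lower bound, every algorithm in the collection is $(\alpha_+,\gamma)$-accurate. Apply Theorem~\ref{thm:profile}(a) with the single target $\alpha_+$ and weight $1$. Averaged over the resulting distribution, the ratio is at least $(\alpha_+-\alpha_-)/(68K\alpha_+)\ge1/(108K)$, so the same holds for some dataset. By Theorem~\ref{thm:profile}(b) and $\ln\frac1{16\gamma}\ge\frac15\ln\frac1\gamma$, the all-null dataset has ratio at least $\frac1{20}(\ln(1/\gamma)/d)^{1/p}$. The larger of the two bounds is at least half their sum.
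\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(a) Take $N=\lceil\log_{1+\xi}(nS)\rceil$ and $\gamma=(2nS)^{-2}$. Since $\ln^2(nS)=o(d)$, we can let $\xi\to0$ slowly enough that $N\ln(N/\gamma)/\xi^2=o(d)$. Then $\Lambda=(1+o(1))W^2$.

For $k<N$, we have $\hat\theta(s)=\hat\theta_k$ while $s^2$ ranges over an interval of length $\mu_1^2T_k$. Afterwards $\hat\theta(s)=\hat\theta_N$. If the accuracy guarantee fails, the excess risk is still at most $2GR$. By Theorem~\ref{thm:nr}, the integral is at most
\[\Lambda+a_N^2S^2+4\gamma G^2R^2S^2\le\Lambda+2W^2/d.\]

(b) Let $X$ be uniform on $C$, let $D_X$ consist of $n$ copies of $([d],X)$, and let $\theta=\cM_s(D_X)$. By group privacy, the law of $\theta$ given $X$ has relative entropy at most $n^2s^2/2$ from the output law on the all-null dataset. So $I(X;\theta)\le n^2s^2/2$.

Put $\bar r=\E\|X-\theta\|$, and let $\omega$ be the volume of the unit ball. Comparison with the density proportional to $e^{-d\|z\|/\bar r}$ shows that the differential entropy of $X-\theta$ is at most $d+\ln(\omega\,d!\,(\bar r/d)^d)$. This also bounds the conditional entropy of $X$ given $\theta$. The entropy of $X$ is $\ln(\omega R^d)$, and $d!\le e\sqrt d\,(d/e)^d$. Hence $I(X;\theta)\ge d\ln(R/\bar r)-\ln(e\sqrt d)$. It follows that
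\[
\E_X\,r_{D_X}(s)=G\bar r\ge(e\sqrt d)^{-1/d}\,GR\,e^{-n^2s^2/(2d)}.
\]
The first factor tends to $1$, and the law of $X$ does not depend on $s$. Integrating over $s\in(0,S]$ gives the second claim. For the first, square both sides, apply Jensen's inequality, and use
\[
\int_0^SG^2R^2e^{-n^2s^2/d}\,2s\,ds=\big(1-e^{-n^2S^2/d}\big)W^2.\qedhere
\]
\end{proof}

\end{document}
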